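\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\operatorname{E}}
\newcommand{\ra}{\rightarrow}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\RW}{\operatorname{RW}}
\newcommand{\C}{\mathcal C}
\renewcommand{\S}{\mathcal S}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Agnostically Learning Juntas from Random Walks\\ without a Sieve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Arpe and Mossel that $k$-juntas on $\{-1,1\}^n$ are properly agnostically learnable from a labeled random walk. Each variable is scored by how much its first update lowers the correlation between the current label and the initial one. The expected scores are nonnegative and add up to at most one, and the $O(k^2/\eps^2)$ variables with the highest scores support a junta whose error is within $\eps$ of the optimum. The proof needs no search for Fourier coefficients and no concentration bound for Markov chains. It also lowers the term $2^{k^2}$ in their running time to~$k^k$.
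\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

Suppose that a learner watches a random walk on the hypercube $\{-1,1\}^n$ and is told the value of an unknown Boolean function $f$ at each point visited. If $f$ is a {\em $k$-junta}, that is, a function of at most $k$ of the variables, these variables are easy to spot: whenever the label changes, the coordinate just flipped is one of them.

In {\em agnostic} learning~\cite{KSS94}, $f$ is arbitrary and the learner has to compete with the $k$-junta nearest to~$f$. Counting label changes is then no longer enough. For example, let $f(x)=x_1$ if $x_2=1$, and $f(x)=x_3x_4\cdots x_n$ otherwise. The variable $x_1$ alone predicts three quarters of the labels. Yet for every one of the $n$ coordinates, a flip changes the label with probability exactly~$1/2$.

Arpe and Mossel~\cite{AM08} showed that juntas can nevertheless be learned agnostically from a random walk. They locate the useful variables by listing the large low-degree Fourier coefficients of~$f$. We show that it suffices to count label changes after all, provided that we count them {\em with a sign}, and only at the {\em first update} of each coordinate.

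\subsection{Our Results and Techniques}

We prove the following form of the main theorem of~\cite{AM08}.

\begin{theorem}\label{thm:main}
Let $1\leq k\leq n$, and let $\C$ consist of all $k$-juntas on $\{-1,1\}^n$. For every $f:\{-1,1\}^n\ra\{-1,1\}$ and all $\eps,\delta\in(0,1)$, Algorithm~\ref{alg:learn}, run on a random walk labeled by $f$, outputs a function $h\in\C$ such that
\[\Pr_x[h(x)\neq f(x)]\ \leq\ \min_{g\in\C}\Pr_x[g(x)\neq f(x)]+\eps\]
with probability at least $1-\delta$. Its worst-case running time is $\poly(n,k^k,(1/\eps)^k,\log(1/\delta))$.
\end{theorem}

Since $k^k\leq 2^{k^2}$, this contains~\cite[Theorem~1]{AM08}.

We first turn the walk into one that rerandomizes, or {\em updates}, a random coordinate in each step. We then cut it into {\em sweeps}, each of which lasts until all coordinates have been updated. If a sweep starts at $x^0$ and first updates coordinate $i$ in step $\tau_i$, then
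\[\E\Big[f(x^0)\big(f(x^{\tau_i-1})-f(x^{\tau_i})\big)\Big]\ =\ \sum_{S\ni i}\frac{\hat f(S)^2}{|S|}\; .\]
The reason is that the weight $\hat f(S)^2$ drops out of the correlation between $f(x^0)$ and $f(x^t)$ as soon as one element of $S$ is updated, and each element is equally likely to come first. The right-hand sides add up to at most one, so few of them are large. By the Cauchy--Schwarz inequality, a $k$-junta can do without the variables for which they are small. An exhaustive search over the remaining variables finishes the job.

Apart from that final search, the proof in~\cite{AM08} has three components, and we need none of them.
\begin{itemize}
\item The Bounded Sieve, which is imported there without proof from Bshouty et al.~\cite[Theorems~7 and~9]{BMOS05}, is replaced by the identity above (Lemma~\ref{lem:score}).
\item The induction that ties each relevant variable to an individual large Fourier coefficient is replaced by one application of Cauchy--Schwarz (Lemma~\ref{lem:prune}).
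\item The concentration bound for random walks is unnecessary, because alternate sweeps are exactly independent (Lemma~\ref{lem:sweeps}).
\end{itemize}
Beyond elementary probability, we use only the Fourier expansion and Hoeffding's inequality.

\subsection{Related Work}

Jackson and Wimmer~\cite{JW14} proved that juntas are agnostically learnable in a more general random walk model, which we do not treat. To our knowledge, their argument also rests on a search for large Fourier coefficients, and no other proof of the theorem has appeared. Cornacchia, Mikulincer, and Mossel~\cite{CMM26} recently studied gradient methods on random walks labeled by an exact junta.

The plan of discarding the variables of small low-degree influence and searching among the rest is that of the membership query algorithm of Gopalan, Kalai, and Klivans~\cite{GKK08}. It also underlies the junta testers of~\cite{DMN19,ITW21}, and Lemma~\ref{lem:prune} is a version of the argument used in these works. Fitting the hypothesis by majority votes is taken from~\cite{AM08}.

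The sums $\sum_{S\ni i}\hat f(S)^2/|S|$ appear in work of Talagrand~\cite{Tal94}. Iyer, Tal, and Whitmeyer~\cite{ITW21} named them {\em normalized influences} and used them to select variables, approximating them with queries to random restrictions of~$f$. In sensitivity analysis, the same sums are Owen's {\em Shapley effects}~\cite{Owe14}. Building on~\cite{CGT09,SNS16}, Goda~\cite{God21} estimates them by resampling each input once, in random order, and evaluating $f$ along the way. For Boolean $f$, his increment has the same form as our score, so Lemma~\ref{lem:score} is the random walk version of his estimator. Finally, the simulation of updating walks is from~\cite{BMOS05}, and the end of a sweep is a standard example of a strong uniform time in the sense of Aldous and Diaconis~\cite{AD87}.

Our contribution is the observation that a passively observed walk already performs the resampling experiment, and that this one experiment supplies everything the learner needs.

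\subsection{Organization of This Paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} describes the model and the decomposition into sweeps, Section~\ref{sec:score} proves the identity for the scores, and Section~\ref{sec:juntas} proves Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

Write $[n]=\{1,\ldots,n\}$ and $\langle f,g\rangle=\E_x[f(x)g(x)]$, with $x$ uniform in $\{-1,1\}^n$. The parities $\chi_S(x)=\prod_{i\in S}x_i$, $S\subseteq[n]$, are an orthonormal basis for this inner product. Hence, with $\hat f(S)=\langle f,\chi_S\rangle$, we have $f=\sum_S\hat f(S)\chi_S$ and $\langle f,g\rangle=\sum_S\hat f(S)\hat g(S)$. In particular, $\sum_S\hat f(S)^2=1$ if $f$ is Boolean, meaning that its values lie in $\{-1,1\}$.

A {\em junta on $J\subseteq[n]$} is a Boolean function $g$ that is determined by the coordinates in~$J$. It satisfies $\hat g(S)=0$ unless $S\subseteq J$. The class $\C$ of $k$-juntas consists of the juntas on sets of size $k$, so $|\C|\leq n^k2^{2^k}$. For Boolean $f$ and $g$, put
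\[\Delta(g,f)=\Pr_x[g(x)\neq f(x)]=\frac{1-\langle f,g\rangle}{2}\; ,\qquad \opt_\C(f)=\min_{g\in\C}\Delta(g,f)\; .\]
For a list $\S$ of labeled examples, $\Delta(g,\S)$ is the fraction of them that $g$ misclassifies.

We use Hoeffding's inequality~\cite{Hoe63} in the following form. If $\bar X$ is the average of $m$ independent copies of a random variable $X$ with values in $[-2,2]$, then for every $\eta>0$,
\begin{equation}\label{eqn:hoeffding}
\Pr\big[\,|\bar X-\E[X]|>\eta\,\big]\ \leq\ 2e^{-m\eta^2/8}\; .
\end{equation}

\section{The Random Walk Learning Model}\label{sec:model}

\subsection{Flipping and Updating}

Fix an arbitrary Boolean function~$f$. The oracle $\RW(f)$ hands out examples $(x,f(x))$ one at a time. The first point is uniform, and each later point results from its predecessor by flipping one coordinate, chosen uniformly and independently of the past. The learner may also toss fair coins and draw uniform elements of~$[n]$.

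The learner simulates an {\em updating walk} $x^0,(i_1,x^1),(i_2,x^2),\ldots$ as follows. The point $x^0$ is the oracle's first point. In step $t\geq1$, toss a fair coin $b_t\in\{0,1\}$.
\begin{itemize}
\item If $b_t=1$, let $x^t$ be the oracle's next point and $i_t$ the coordinate that was flipped.
\item If $b_t=0$, let $x^t=x^{t-1}$ and draw $i_t\in[n]$ uniformly.
\end{itemize}
In both cases the learner knows $f(x^t)$, and we say that $i_t$ is {\em updated}. The pairs $(i_t,b_t)$ are uniform in $[n]\times\{0,1\}$ and independent of each other and of~$x^0$.

Let $\tau_i$ be the first step in which $i$ is updated, and let $A_t=\{i\in[n]\mid\tau_i>t\}$ be the set of coordinates not yet updated after step~$t$. Both are determined by the sequence $I=(i_1,i_2,\ldots)$. Our analysis rests on the following fact.
\begin{equation}\label{eqn:fresh}
\text{Given $x^0$ and $I$, the point $x^t$ is uniform among the points that agree with $x^0$ on $A_t$.}
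\end{equation}
Indeed, the coordinates in $A_t$ have not moved. Every other coordinate has been flipped or not according to the parity of its own nonempty set of fair coins.

\subsection{Sweeps}

The first {\em sweep} $W_1$ is the part of the updating walk from $x^0$ up to and including step $T=\max_i\tau_i$. The next sweep $W_2$ starts at $x^T$ and lasts until every coordinate has been updated again, and so on.

\begin{lemma}\label{lem:sweeps}
Each sweep has more than $L$ steps with probability at most $ne^{-L/n}$, for every positive integer~$L$. The sweeps $W_1,W_3,W_5,\ldots$ are independent and identically distributed.
\end{lemma}
\begin{proof}
The end of a sweep is a stopping time, so the pairs $(i_t,b_t)$ that follow it are again uniform, independent, and independent of the past. A given coordinate is missed by $L$ such steps with probability $(1-1/n)^L\leq e^{-L/n}$, and a union bound gives the first claim.

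Now condition on $W_1,\ldots,W_j$. By~(\ref{eqn:fresh}), applied to the sweep $W_{j+1}$ at its last step, the last point of $W_{j+1}$ is uniform. Thus $W_{j+2}$ starts at a uniform point and uses fresh pairs. It therefore has the distribution of $W_1$, whatever $W_1,\ldots,W_j$ are.
\end{proof}

The coins $b_t$ matter here. In the oracle's own walk, $\chi_{[n]}$ changes sign in every step, so two points that are a fixed number of steps apart are never independent.

\section{An Identity for Labeled Random Walks}\label{sec:score}

Define the {\em score} $Z_i$ of coordinate $i$ in the sweep $W_1$, and its {\em normalized influence} $\phi_i$, by
\[Z_i=f(x^0)\big(f(x^{\tau_i-1})-f(x^{\tau_i})\big)\in\{-2,0,2\}\; ,\qquad \phi_i=\sum_{S\ni i}\frac{\hat f(S)^2}{|S|}\; .\]
Scores in later sweeps are defined in the same way, counting time from the start of the sweep. Each nonempty set $S$ contributes to exactly $|S|$ of the numbers $\phi_i$, so
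\begin{equation}\label{eqn:sum}
\sum_{i=1}^n\phi_i\ =\ \sum_{S\neq\emptyset}\hat f(S)^2\ \leq\ 1\; .
\end{equation}

\begin{lemma}\label{lem:score}
For every $i\in[n]$, we have $\E[Z_i]=\phi_i$.
\end{lemma}
\begin{proof}
By~(\ref{eqn:fresh}), $\E[\chi_S(x^t)\mid x^0,I]$ equals $\chi_S(x^0)$ if $S\subseteq A_t$, and $0$ otherwise. Expanding $f(x^t)$ and averaging over $x^0$, which is uniform and independent of $I$, gives
\[\E[f(x^0)f(x^t)\mid I]\ =\ \sum_{S\subseteq A_t}\hat f(S)\,\E[f(x^0)\chi_S(x^0)]\ =\ \sum_{S\subseteq A_t}\hat f(S)^2\; .\]
Since $I$ determines $\tau_i$, we may take $t=\tau_i-1$ and $t=\tau_i$ and subtract. The sets contained in $A_{\tau_i-1}$ but not in $A_{\tau_i}$ are those that contain $i$ and have no element updated before~$i$. Hence
\[\E[Z_i]\ =\ \sum_{S\ni i}\hat f(S)^2\cdot\Pr[\,i\text{ is the first element of $S$ to be updated}\,]\; .\]
By symmetry, this probability is $1/|S|$.
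\end{proof}

In the example from the introduction, $\phi_1=3/8$ and $\phi_2>1/8$, while $\phi_i=O(1/n)$ for all $i\geq3$.

\section{Agnostically Learning Juntas}\label{sec:juntas}

We first show that variables of small normalized influence can be removed from a junta at little cost.

\begin{lemma}\label{lem:prune}
Let $R\subseteq[n]$, and suppose that $\phi_i\leq\eps^2/k^2$ for all $i\notin R$. Then some $k$-junta $g'$ that depends only on coordinates in $R$ satisfies $\Delta(g',f)\leq\opt_\C(f)+\eps/2$.
\end{lemma}
\begin{proof}
Let $g$ be a $k$-junta nearest to $f$, say a junta on $J$ with $|J|=k$. Obtain $g'$ from $g$ by fixing the variables in $J\setminus R$ to independent uniform signs. Averaging over these signs cancels the terms of the Fourier expansion of $g$ with $S\not\subseteq R$ and keeps the others. Therefore
\[\langle f,g\rangle-\E\big[\langle f,g'\rangle\big]
=\sum_{S\subseteq J,\ S\not\subseteq R}\hat f(S)\hat g(S)
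\leq\Bigg(\sum_{S\subseteq J,\ S\not\subseteq R}\hat f(S)^2\Bigg)^{1/2}
\leq\Bigg(\sum_{i\in J\setminus R}k\,\phi_i\Bigg)^{1/2}\leq\eps\; .\]
The first inequality is Cauchy--Schwarz together with $\sum_S\hat g(S)^2=1$. The second holds because every set $S$ in the sum has size at most $k$ and contains some $i\in J\setminus R$. So some choice of signs gives $\langle f,g'\rangle\geq\langle f,g\rangle-\eps$, which is to say $\Delta(g',f)\leq\Delta(g,f)+\eps/2$.
\end{proof}

Given a list $\S$ of examples and a set $J\subseteq[n]$, let $h_J(x)$ be the majority label among the examples that agree with $x$ on $J$, with value $1$ if there is a tie or no such example. Then $h_J$ minimizes $\Delta(\cdot,\S)$ among the juntas on $J$, and one pass through $\S$ yields its table of $2^{|J|}$ values.

\begin{theorem}[Restatement of Theorem~\ref{thm:main}]
With access to $\RW(f)$, Algorithm~\ref{alg:learn} runs in time $\poly(n,k^k,(1/\eps)^k,\log(1/\delta))$ and returns a $k$-junta $h$ that satisfies $\Delta(h,f)\leq\opt_\C(f)+\eps$ with probability at least $1-\delta$.
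\end{theorem}
\begin{proof}
The algorithm uses the parameters
\[r=\left\lceil\frac{2k^2}{\eps^2}\right\rceil,\qquad
m=\left\lceil32r^2\ln\frac{4(n+n^k2^{2^k})}{\delta}\right\rceil,\qquad
L=\left\lceil n\ln\frac{4mn}{\delta}\right\rceil .\]

\begin{algorithm}[htb]
\caption{LearnFromSweeps}\label{alg:learn}
\begin{algorithmic}[1]
 \STATE {\bf Input} $k,\eps,\delta$ and the oracle $\RW(f)$
 \STATE Simulate $2m$ sweeps. If one of them exceeds $L$ steps, stop and {\bf return} the constant~$1$.
 \STATE For each $i\in[n]$, let $\bar Z_i$ be the average score of $i$ in the $m$ odd-numbered sweeps.
 \STATE Let $\S$ be the list of the labeled starting points of these $m$ sweeps.
 \STATE Let $R$ consist of the $\min\{r,n\}$ coordinates with the largest $\bar Z_i$, breaking ties arbitrarily.
 \STATE Among the $h_J$ with $J\subseteq R$ and $|J|=k$, {\bf return} one that minimizes $\Delta(h_J,\S)$.
\end{algorithmic}
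\end{algorithm}

Imagine that all $2m$ sweeps are run to completion. By Lemma~\ref{lem:sweeps}, one of them exceeds $L$ steps with probability at most $2mne^{-L/n}\leq\delta/2$. By the same lemma, each $\bar Z_i$ and each $\Delta(g,\S)$ with $g\in\C$ is an average of $m$ independent copies of a variable with values in $[-2,2]$. The means are $\phi_i$ (Lemma~\ref{lem:score}) and $\Delta(g,f)$, respectively. By~(\ref{eqn:hoeffding}) and a union bound over these $n+|\C|$ averages, with probability at least $1-\delta/2$,
\begin{equation}\label{eqn:good}
|\bar Z_i-\phi_i|\leq\frac1{2r}\ \text{ for all }i\in[n]
\qquad\text{and}\qquad
|\Delta(g,\S)-\Delta(g,f)|\leq\frac1{2r}\ \text{ for all }g\in\C\; .
\end{equation}
Hence, with probability at least $1-\delta$, the algorithm gets past Step~2 and~(\ref{eqn:good}) holds. Assume that this happens.

If $i\notin R$, then $|R|=r$, so by~(\ref{eqn:sum}) some $j\in R$ has $\phi_j\leq1/r$. Since $\bar Z_i\leq\bar Z_j$, (\ref{eqn:good}) gives
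\[\phi_i\ \leq\ \phi_j+\frac1r\ \leq\ \frac2r\ \leq\ \frac{\eps^2}{k^2}\; .\]
Thus Lemma~\ref{lem:prune} applies to~$R$. As $|R|\geq k$, the function $g'$ that it provides is a junta on some $k$-element subset of~$R$. The output $h$ therefore satisfies $\Delta(h,\S)\leq\Delta(g',\S)$. Since~(\ref{eqn:good}) covers all of $\C$, it applies to both $h$ and $g'$, and
\[\Delta(h,f)\ \leq\ \Delta(g',f)+\frac1r\ \leq\ \opt_\C(f)+\frac\eps2+\frac1r\ \leq\ \opt_\C(f)+\eps\; .\]

Finally, the algorithm simulates at most $2mL$ steps and makes one pass through $\S$ for each of at most $r^k\leq(3k^2/\eps^2)^k$ sets~$J$. Because
\[m=O\big(k^4\eps^{-4}(2^k+k\log n+\log(1/\delta))\big)\; ,\]
the running time is $\poly(n,k^k,(1/\eps)^k,\log(1/\delta))$.
\end{proof}

\end{document}
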